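\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\F}{\mathcal F}
\newcommand{\U}{\mathcal U}
\newcommand{\T}{\mathcal T}
\newcommand{\E}{\mathbb E}
\newcommand{\Risk}{\mathrm R_{\U}}
\newcommand{\BB}{\mathrm R_{\U}^{k}}
\newcommand{\RERM}{\mathrm{RERM}}
\newcommand{\Alg}{\mathsf{ALG}}
\newcommand{\err}{\mathrm{err}}

\title{Noisy Bagging Robustly Learns VC Classes\\ Against $k$-Query Attacks with $\sqrt k$ Oracle Calls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study learning predictors that are robust to black-box attacks, in which the adversary queries the deployed model $k$ times before choosing a perturbation. Against white-box attacks, \citet{M26} showed that classes of VC dimension $d$ are robustly learnable at rate $d/n$ from $n$ examples, but that exponentially many calls (in $d$) to a robust empirical risk minimization (RERM) oracle can be necessary. We determine how examples, oracle calls and attack queries trade off, up to one logarithmic factor. A noisy vote of $N$ bagged RERMs has black-box robust risk $O\big(\frac dn(1+\frac{k}{N^2})\big)$, so $O(\sqrt k)$ calls give the optimal rate. Conversely, for $N\le 2^{\Omega(d)}$, every defense making $N$ calls can be forced to have risk $\Omega\big(\min\{1,\frac dn(1+\frac{k}{N^2\log N})\}\big)$. This holds even if the defense is randomized, remembers past queries, and retrains during the attack. The noise is necessary: for a deterministic vote, $N^2$ is replaced by $N$, up to logarithms.
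\end{abstract}

\section{Introduction}

An adversarial example is a small change to a test input that makes a predictor err. The theory of robust learning usually lets the adversary inspect the entire predictor. Many deployed models, however, can be reached only through a prediction interface. Attacks on them submit inputs, observe labels, and use the answers to craft a perturbation \citep{PMG17,BRB18}. Proposed defenses add noise \citep{QFZW21} or monitor the stream of queries \citep{CCW20}, and several have been broken by adaptive attacks \citep{FHM23}. We would like to know what the best possible defense achieves.

Let $\X$ be an instance space,\footnote{We take $\X$ countable, only to avoid questions of measurability. Our lower bounds use finite spaces.} let $\Y=\{-1,+1\}$, and let $\U(x)\subseteq\X$ be the nonempty set of allowed perturbations of $x$. The robust risk of $f:\X\to\Y$ under a distribution $P$ on $\X\times\Y$ is
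\[
\Risk(f;P)=\Pr_{(X,Y)\sim P}\big[\exists z\in\U(X):f(z)\ne Y\big].
\]
We call $P$ \emph{robustly realizable} by a class $\F\subseteq\Y^\X$ if $\inf_{f\in\F}\Risk(f;P)=0$. An $\RERM$ oracle for $\F$ is a deterministic map that takes a finite sequence of labeled examples and returns a member of $\F$ with the fewest robust errors on it. One call models one run of adversarial training.

\citet{M26} proved that a majority vote of bagged RERMs attains robust risk $O(d/n)$, where $d$ is the VC dimension of $\F$. This improved exponentially on \citet{MHS19}. The vote uses $O(d^\star)$ oracle calls, where $d^\star$ is the dual VC dimension, and the same paper shows that $d^\star=2^{d+1}-1$ calls can be necessary however large the sample is. The adversary in that lower bound knows exactly which hypotheses the oracle returned. A black-box adversary has to discover this, one label at a time. This leads to our central question:
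\begin{center}
\emph{How many examples and how many runs of adversarial training\\ are needed to withstand $k$ attack queries?}
\end{center}

\paragraph{The Model.} A \emph{defense} $\Alg$ is a randomized interactive algorithm. It receives $S\sim P^n$ and then labels points that are submitted one at a time. It knows $\X$ and $\U$. As in \citet{M26}, it accesses $\F$ through the oracle, and it sees each returned hypothesis in full. It makes at most $N$ oracle calls in total, on arbitrary inputs and at arbitrary times. A learner that outputs an ordinary classifier is a special case.

A \emph{$k$-query attacker} is a randomized procedure of unbounded computational power. It may depend on $\F,\U,P$, the oracle and $\Alg$. It receives $S$ and a test example $(X,Y)\sim P$, but not the coins of the defense. It adaptively submits at most $k$ arbitrary points of $\X$ and sees their labels. It then submits a point $Z\in\U(X)$, and succeeds if $Z$ is labeled $-Y$. The \emph{black-box robust risk} is
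\[
\BB(\Alg;P)=\sup_{k\text{-query attackers}}\ \Pr[\text{the attacker succeeds}],
\]
where the probability is over $S$, the test example and all coins. The case $k=0$ describes transfer attacks. If $\Alg$ outputs a classifier and $k\ge|\X|$, then $\BB$ is its expected robust risk.

\subsection{Main Results}

Our defense is bagging \citep{B96} with a noisy vote. It follows the ensemble whenever three quarters of the members agree, and otherwise flips a biased coin.

\begin{center}
\fbox{\begin{minipage}{0.94\linewidth}
\begin{center}\textbf{Algorithm 1: Noisy Bagging of Robust ERMs}\end{center}
\textbf{Input:} a training sequence $S$, a number of calls $N$, and an $\RERM$ oracle.
\begin{enumerate}
\item For $j=1,\dots,N$: keep each example of $S$ independently with probability $1/2$, and let $f_j$ be the oracle's output on this subsequence.
\item Let $v(z)=\frac1N|\{j:f_j(z)=+1\}|$ and $\theta(v)=\pi\cdot\min\{\max\{v-\frac14,0\},\frac12\}$.
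\item Give each $z\in\X$ an independent $\omega_z\sim\mathrm{Unif}(0,1)$, drawn when first needed.
\end{enumerate}
\textbf{Output:} the classifier $h$ with $h(z)=+1$ if and only if $\omega_z<\sin^2\theta(v(z))$.
\end{minipage}}
\end{center}

\begin{theorem}[Upper bound]\label{thm:upper}
There is a universal constant $C$ such that for every class $\F$ of VC dimension $d\ge1$, every $\U$, every $\RERM$ oracle, every distribution $P$, and all $n\ge1$, $k\ge0$ and $N\ge16$, Algorithm 1 satisfies
\[
\BB(\Alg;P)\le C\inf_{f\in\F}\Risk(f;P)+C\,\frac dn\Big(1+\frac k{N^2}\Big).
\]
\end{theorem}

The first term vanishes in the realizable setting. The algorithm does not know $k$, its oracle calls can run in parallel, and its guarantee does not involve $d^\star$ or the size of $\U(x)$. The training set may be public.

One might hope to do better by recognizing suspicious queries, replacing exposed models, or retraining on the attacker's own inputs. Our second result shows that all such strategies gain at most a logarithmic factor.

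\begin{theorem}[Lower bound]\label{thm:lower}
There is a universal constant $c>0$ with the following property. For all $n,k,N\ge1$ and $d\ge4\log_2N+20$, there are a finite space $\X$, a map $\U$, and a finite collection $\mathscr F$ of classes of VC dimension at most $d$ such that the following holds, whichever $\RERM$ oracle is attached to each class. For every defense $\Alg$ making at most $N$ calls, some $\F\in\mathscr F$ and some $P$ robustly realizable by $\F$ satisfy
\[
\BB(\Alg;P)\ge c\min\Big\{1,\ \frac dn\Big(1+\frac{k}{N^2\log(2N)}\Big)\Big\}.
\]
The defense may know $\mathscr F$, and the attacker does not need to see $S$.
\end{theorem}

Thus, once $n$ exceeds a large constant times $d/\varepsilon$, the best defense keeps its risk below a small $\varepsilon$ against
\[
k\approx N^2\cdot\frac{\varepsilon n}{d}
\]
queries, up to a factor $O(\log N)$. Doubling the data doubles the cost of an attack, while doubling the number of trained models roughly quadruples it.

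\begin{corollary}[Oracle complexity at the optimal sample size]
In the realizable setting, for $k\ge2$, black-box robust risk $\varepsilon$ is achievable with $O(d/\varepsilon)$ examples and $O(\sqrt k)$ oracle calls. For $\varepsilon<c$, achieving this for all classes of VC dimension at most $d$ with $O(d/\varepsilon)$ examples requires $\Omega\big(\min\{\sqrt{k/\log k},\,2^{d/4}\}\big)$ calls.
\end{corollary}

Finally, the noise cannot be dropped. Call a learner a \emph{voting rule} if it outputs $z\mapsto\Phi(f_1(z),\dots,f_N(z))$, where the $f_j$ are the oracle's replies and $\Phi:\Y^N\to\Y$ satisfies $\Phi(y,\dots,y)=y$. The function $\Phi$ may depend on the data and on the learner's coins. Majority and weighted majority votes are examples, and so is the algorithm of \citet{M26}.

\begin{theorem}[Voting rules]\label{thm:vote}
For voting rules, Theorem~\ref{thm:lower} holds with the lower bound
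\[
c\min\Big\{1,\ \frac dn\Big(1+\frac{k}{N\log^2(2N)}\Big)\Big\}.
\]
\end{theorem}

At the optimal sample size, ordinary bagging therefore needs nearly $k$ models where Algorithm 1 needs $\sqrt k$, until the number of models becomes exponential in $d$.

\section{Discussion, Implications, and Related Work}

\paragraph{White-Box Robust Learning.} Following \citet{M26}, \citet{HS26} obtained the optimal realizable and agnostic white-box rates with a binomial form of bagging. Our results describe the regime below the $d^\star$ threshold, where white-box learning is impossible in general. We take three ideas from \citet{M26}: the leave-one-out analysis of bagged RERMs, hiding a class behind random permutations of many blocks, and hiding the target in a large version space. Random half-samples also appear in the leave-one-out analysis of \citet{MQZ26}. The use of second moments to avoid a factor $\log(n/d)$ comes from \citet{AHLZ24}.

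\paragraph{Query-Bounded Adversaries.} \citet{APU20} relate the existence of query-efficient adversaries to sample-efficient robust learning. \citet{GU21} bound the query cost of an attack from below by the entropy of the learned decision boundary. Neither studies oracle complexity. If $S$ is secret, an attacker with fixed coins has at most $2^k$ possible outputs per test example, so the bound of \citet{AKM22} for finite perturbation sets gives risk $\widetilde O(dk/n)$ with one call. Theorem~\ref{thm:upper} divides the dependence on $k$ by $N^2$. Theorem~\ref{thm:lower} shows that linear dependence on $k$ is unavoidable for any bounded number of calls.

\paragraph{Privacy and Adaptive Data Analysis.} Noisy aggregation of an ensemble is standard in private prediction \citep{PAE17,DF18}. That about $\sqrt k$ independent samples can serve $k$ adaptive queries is a basic result of adaptive data analysis \citep{DFH15,BNS16}, and \citet{HKM20} applied it to the internal randomness of an algorithm. Combining this principle with \citet{M26} already suggests the endpoint $N\approx\sqrt k$ of our upper bound, up to logarithms. For $N\ll\sqrt k$ the privacy loss is much larger than one, and those transfer theorems give nothing. Our analysis shows that each further unit of privacy loss costs only $O(d/n)$ in risk. We track this loss with a R\'enyi divergence, as in \citet{BS16} and \citet{Mi17}.

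\paragraph{Fingerprinting.} The matching lower bounds in adaptive data analysis \citep{HU14,SU15} use fingerprinting codes \citep{T08}. We use Tardos's distribution and score. The codes themselves cannot be used here. They give independent bits to all users, and in our setting this would make the VC dimension as large as the sample size. Our attack instead queries unions of few intervals and refines them adaptively, in the spirit of dynamic traitor tracing \citep{FT01} and posterior bisection \citep{H63}.

\paragraph{What Remains Open.} Our bounds differ by a factor $\log N$, which enters through the VC dimension of the hard class (Lemma~\ref{lem:vc}). The lower bound covers $N\le2^{(d-20)/4}$, whereas the dependence on $k$ is known to disappear only for $N$ of order $2^d$. Theorem~\ref{thm:upper} loses a constant factor on the best robust risk, and we do not determine the optimal agnostic excess risk.

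\section{Technical Overview}

\subsection{Upper Bound}

\paragraph{From Points to Lists.} The analysis of \citet{M26} fixes one perturbation of each example. We fix a \emph{list} of $L$ perturbations. Let $\mu_i$ be the probability that a bagged RERM trained without example $i$ errs somewhere on its list. We show that $\sum_i\mu_i^2=O(d\log(2L))$ in the realizable case. Exponentially long lists are therefore affordable.

\paragraph{From Attacks to Lists.} Any four members move the vote by $O(1/N)$, so one noisy answer leaks $O(1/N^2)$ about them. As far as these four members are concerned, the attack can then be replaced by a list of $L=e^{O(k/N^2)}$ guesses drawn independently of them. This replacement costs a square root, so all four are fooled with probability $O(\sqrt{\mu_i^4})=O(\mu_i^2)$. A successful attack fools a constant fraction of all groups of four, and the theorem follows.

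\subsection{Lower Bound}

\paragraph{The Class.} Hypotheses are positions on a line $[K]$, and instances are labelings of the line with $O(N^2)$ sign changes. The VC dimension is $O(\log N)$ for every $K$. Each training example eliminates a random half of the wrong hypotheses, so $m$ examples leave the target hidden when $\log K\approx m+\log N$. We take a product of about $d/\log N$ copies.

\paragraph{Leak or Err.} The attacker maintains a posterior for the hypotheses held by the defense. It cuts the line into intervals of small posterior weight and a few heavy points. A probe gives the intervals independent signs with a random common mean $p$, and gives the heavy points fair signs. For $p=\pm1$, the probe is essentially a legitimate perturbation with true label $p$. To answer both extremes correctly, the defense must correlate its answers with the intervals that contain its hypotheses. This leaks $\Omega(1/N)$ nats per probe. There are only about $N\log K$ nats to leak, so the defense fails after about $N^2\log K$ probes.

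\section{Proof of Theorem~\ref{thm:upper}: Upper Bound}

\subsection{Leave-One-Out Analysis for Lists}

Fix a sequence $T=((x_i,y_i))_{i=1}^{n+1}$ and an integer $L\ge1$. Let $\err(T)$ be the least number of robust errors that a member of $\F$ makes on $T$. For $\sigma\subseteq[n+1]$, let $f_\sigma$ be the oracle's output on the subsequence indexed by $\sigma$. With $\sigma$ a uniformly random subset, define
\[
\mu_i=\sup_{\Lambda\subseteq\U(x_i),\ |\Lambda|\le L}\ \Pr_\sigma\big[\exists z\in\Lambda:f_\sigma(z)\ne y_i\ \big|\ i\notin\sigma\big].
\]

\begin{lemma}\label{lem:lists}
$\sum_{i=1}^{n+1}\mu_i^2\le8\,\err(T)+20\,d\ln(10eL)$.
\end{lemma}

\begin{proof}
Fix $\lambda\in(0,1)$. Let $B=\{i:\mu_i>\lambda\}$ and $b=b(\lambda)=|B|$. We claim that
\begin{equation}\label{eq:level}
\lambda b\le4\,\err(T)+10\,d\ln(10L/\lambda).
\end{equation}
This is clear if $b<d$, so assume $b\ge d$. For each $i\in B$, choose a list $\Lambda_i$ whose error probability exceeds $\lambda$. Let $E_f=\{i\in B:\exists z\in\Lambda_i,\ f(z)\ne y_i\}$. The lists contain at most $bL$ points in total. By the Sauer--Shelah lemma, there are at most $(ebL/d)^d$ distinct sets $E_f$ with $f\in\F$.

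For $E\subseteq B$, put $W_E=|E\setminus\sigma|-2|E\cap\sigma|$. For every fixed $E$,
\[
\E\,e^{2W_E/5}=\Big(\frac{e^{2/5}+e^{-4/5}}2\Big)^{|E|}\le1.
\]
Jensen's inequality therefore gives $\E\max_{f\in\F}W_{E_f}\le\frac52d\ln(ebL/d)$.

By the choice of the lists, $\E|E_{f_\sigma}\setminus\sigma|\ge\lambda b/2$. Also, $|E_{f_\sigma}\cap\sigma|$ is at most the number of robust errors of $f_\sigma$ on its own training subsequence. Comparing $f_\sigma$ with a fixed minimizer on $T$ gives $\E|E_{f_\sigma}\cap\sigma|\le\err(T)/2$. Hence
\[
\lambda b\le2\,\err(T)+5d\ln\frac{ebL}d\le2\,\err(T)+\frac{\lambda b}2+5d\ln\frac{10L}\lambda,
\]
where the last step uses $\ln(ex)\le x$ with $x=\lambda b/(10d)$. This proves \eqref{eq:level}. The lemma follows from $\sum_i\mu_i^2=\int_0^12\lambda\,b(\lambda)\,d\lambda$.
\end{proof}

\subsection{The Attacker Learns Little About Any Four Members}

From now on, let $L=\lceil\exp(4200\,k/N^2)\rceil$.

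\begin{lemma}\label{lem:hide}
Fix $S$, a test example $(x,y)$, an attacker, a set $J\subseteq[N]$ of size four, and the members $(f_j)_{j\notin J}$. There is a distribution $Q$ on $\U(x)$ such that for every value of $f_J=(f_j)_{j\in J}$ and every $W\subseteq\U(x)$,
\[
\Pr[Z\in W\mid f_1,\dots,f_N]\le\sqrt{L\,Q(W)}.
\]
\end{lemma}

\begin{proof}
A repeated query receives the same answer, so we may assume that the queries preceding $Z$ are distinct.

Let $v_0(z)$ be the vote with each member of $J$ counted as $1/2$, so that $|v(z)-v_0(z)|\le2/N$. Put $\Delta=2\pi/N\le\pi/8$. Let $\theta_0(z)$ be the point of $[\Delta,\pi/2-\Delta]$ closest to $\theta(v_0(z))$. Consider a reference experiment in which each query $z$ is independently answered $+1$ with probability $\sin^2\theta_0(z)$. Let $Q$ be the law of $Z$ in this experiment. It does not depend on $f_J$.

Consider one query, and abbreviate $\theta=\theta(v(z))$ and $\theta_0=\theta_0(z)$. The map $v\mapsto\theta(v)$ is $\pi$-Lipschitz, so $|\theta-\theta_0|\le2\Delta$. Since $\sin2\theta_0\ge4\Delta/\pi$,
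\[
|\sin(\theta+\theta_0)|\le\sin2\theta_0+2\Delta\le(1+\pi/2)\sin2\theta_0.
\]
The $\chi^2$-divergence of the true answer from the reference answer is therefore
\[
\frac{(\sin^2\theta-\sin^2\theta_0)^2}{\sin^2\theta_0\cos^2\theta_0}
=\frac{4\sin^2(\theta-\theta_0)\sin^2(\theta+\theta_0)}{\sin^22\theta_0}
\le16\Delta^2(1+\pi/2)^2\le\frac{4200}{N^2}.
\]
Let $\rho$ be the likelihood ratio of the whole interaction, true against reference. Conditioning on one query at a time gives $\E_{\rm ref}\,\rho^2\le(1+4200/N^2)^k\le L$. By Cauchy--Schwarz, the probability in the lemma is $\E_{\rm ref}[\rho\,\mathbf 1\{Z\in W\}]\le\sqrt{L\,Q(W)}$.
\end{proof}

\subsection{Putting the Pieces Together}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix an attacker, a sequence $T$ and an index $i$. Train on $T$ with example $i$ removed, and test on $(x_i,y_i)$. The members are then independent copies of $f_\sigma$ conditioned on $i\notin\sigma$.

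Fix $J$ of size four, condition on the members outside $J$, and take $Q$ from Lemma~\ref{lem:hide}. Let $W_J$ be the set of points of $\U(x_i)$ on which all four members of $J$ err. Let $\Lambda$ consist of $L$ independent draws from $Q$, independent of $f_J$. For each value of $f_J$,
\[
\Pr_\Lambda[\Lambda\cap W_J\ne\emptyset]=1-(1-Q(W_J))^L\ge\tfrac12\min\{1,L\,Q(W_J)\}.
\]
For each value of $\Lambda$, the event $\Lambda\cap W_J\ne\emptyset$ requires each of four independent members to err on $\Lambda$. It therefore has probability at most $\mu_i^4$ over $f_J$. By Lemma~\ref{lem:hide} and Jensen's inequality,
\begin{equation}\label{eq:four}
\Pr[Z\in W_J]\le\E_{f_J}\sqrt{\min\{1,L\,Q(W_J)\}}\le\sqrt{2\Pr_{f_J,\Lambda}[\Lambda\cap W_J\ne\emptyset]}\le\sqrt2\,\mu_i^2.
\end{equation}
The same bound holds after averaging over the other members.

If $h(Z)\ne y_i$, then more than $N/4\ge4$ members err on $Z$, whatever the value of $\omega_Z$. In that case $Z\in W_J$ for at least $(N/16)^4$ of the at most $N^4/24$ sets $J$. By Markov's inequality and \eqref{eq:four},
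\[
\Pr[h(Z)\ne y_i]\le\frac{16^4}{24}\sqrt2\,\mu_i^2\le4000\,\mu_i^2.
\]

Now draw $T\sim P^{n+1}$. For every $i$, the training sequence and test example above have the law prescribed by the model. Averaging over $i$ and using Lemma~\ref{lem:lists}, the attacker succeeds with probability at most
\[
\frac{4000}{n+1}\Big(8\,\E\,\err(T)+20\,d\ln(10eL)\Big).
\]
Finally, $\E\,\err(T)\le(n+1)\inf_{f\in\F}\Risk(f;P)$ and $\ln L\le\ln2+4200\,k/N^2$.
\end{proof}

\begin{remark}[Littlestone classes]
If $\F$ has Littlestone dimension $\ell$, then $k/N^2$ can be replaced by $\ell\log(k+1)$ in Theorem~\ref{thm:upper}. To see this, fix the attacker's coins, the noise, and the members outside $J$. The labels that one member gives to the queries are determined by the at most $\ell$ rounds in which the online algorithm of \citet{L88} mispredicts them. Hence $Z$ takes at most $(k+1)^{4\ell}$ values as $f_J$ varies, and the conclusion of \eqref{eq:four} holds with this value of $L$. The hard classes of \citet{M26} have $\ell=O(d)$, so Theorem~\ref{thm:lower} needs a different class.
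\end{remark}

\section{Proof of Theorem~\ref{thm:lower}: Lower Bound}

Write $\kappa=k/N^2$, and let $C_1$ be a sufficiently large universal constant. For the class of all functions on $d\ge2$ points, every randomized learner has expected error $\Omega(\min\{1,d/n\})$ on some realizable distribution \citep{EHKV89}. With $\U(x)=\{x\}$, this proves the theorem when $\kappa<C_1\log(2N)$. We therefore assume
\begin{equation}\label{eq:kappa}
\kappa\ge C_1\log(2N).
\end{equation}

\subsection{Construction}\label{sec:construction}

\paragraph{Parameters.} The construction takes an integer $m\ge1$ and a probability $\delta$ with $1/\delta$ an integer. In this section, $m=\lfloor\kappa/140000\rfloor$ and $\delta=1/2$. Appendix~\ref{app:vote} uses other values. Set
\[
M=400N^2,\qquad K=20M\delta^{-20m},\qquad D=\Big\lfloor\frac d{2\log_2(2M)}\Big\rfloor,\qquad\beta=\min\Big\{1,\frac{Dm}n\Big\}.
\]
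The assumption on $d$ gives $D\ge1$, and hence $D\ge d/(40\log_2(2N))$. Let $\zeta=10^{-4}/N$. Choose an integer $R$ so large that
\begin{equation}\label{eq:R}
\frac{n+k}R+\sqrt{\frac{\ln\big(2^{K+1}(K^D+1)^N\big)}{2R}}\le\zeta.
\end{equation}

\paragraph{Instances and Perturbations.} A \emph{pattern} is a function $g:[K]\to\Y$ with at most $2M$ sign changes. Let $\Theta$ be the set of patterns. For each \emph{copy} $q\in[D]$ and each $r\in[R]$, take a \emph{block} $Z_{q,r}$ of $|\Theta|$ new points. For every set $V$ of block points and every $y\in\Y$, add a \emph{center} $x_{V,y}$. These points form $\X$. Put $\U(z)=\{z\}$ for block points, and $\U(x_{V,y})=V\cup\{x_{V,y}\}$.

\paragraph{Classes.} Let $\Pi$ be a family of bijections $\Pi_{q,r}:Z_{q,r}\to\Theta$. For $u\in[K]^D$, define
\[
f_u(z)=g(u_q)\quad\text{if }z\in Z_{q,r}\text{ and }\Pi_{q,r}(z)=g,\qquad\qquad f_u(x_{V,y})=y.
\]
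Let $\F_\Pi=\{f_u:u\in[K]^D\}$, and let $\mathscr F$ be the collection of these classes.

\begin{lemma}\label{lem:vc}
Every $\F_\Pi$ has VC dimension at most $d$.
\end{lemma}

\begin{proof}
A shattered set contains no center. Suppose that it contains $s$ points from copy $q$. Their patterns have at most $2Ms$ sign changes in total. As $u_q$ runs through $[K]$, these points thus receive at most $2Ms+1$ labelings, so $2^s\le2Ms+1$. If $s>2\log_2(2M)$, then $2^{s/2}>2M$ and $2^{s/2}\ge s+1$, a contradiction. Summing over the copies gives at most $2D\log_2(2M)\le d$ points.
\end{proof}

\paragraph{Distributions.} For a target $t\in[K]^D$, define $P_{\Pi,t}$ as follows. With probability $1-\beta$, output $(x_{\emptyset,+1},+1)$. Otherwise the example is \emph{active}. Draw $q\in[D]$, $r\in[R]$ and $y\in\Y$ uniformly and independently. Form $A\subseteq[K]\setminus\{t_q\}$ by including each element independently with probability $1-\delta$. Output $(x_{V,y},y)$, where
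\[
V=\big\{\Pi_{q,r}^{-1}(g):\ g\in\Theta,\ g=y\text{ on }[K]\setminus A\big\}.
\]
Since $t_q\notin A$, the hypothesis $f_t$ has robust risk zero. We call the activity indicator and $(q,r,y,A)$ the \emph{latent variables} of the example. An attacker who knows $\Pi$ can read them from the example. In particular, $a\in A$ exactly when the pattern equal to $-y$ only at $a$ is represented in $V$.

Fix the oracles and the defense. From now on, $\Pi$ and $t$ are uniform and independent.

\subsection{The Target Stays Hidden}

The following lemma adapts the version-space argument of \citet{M26}.

\begin{lemma}\label{lem:target}
Let $q\in[D]$ be independent of $\Pi$, $t$ and the latent variables of $S$. Let $H\subseteq[K]$ satisfy $|H|\le M$, and suppose that $H$ is a function of $\Pi$, $S$, $q$ and independent randomness. Then $\Pr[t_q\in H]\le1/10$.
\end{lemma}

\begin{proof}
Let $m_q$ be the number of active training examples from copy $q$. Let $O$ be the set of elements of $[K]$ outside all their sets $A$. The probability of drawing a given $A$ is the same for all $t_q\notin A$. So, given $\Pi$, the latent variables of $S$, $q$ and $H$, the coordinate $t_q$ is uniform on $O$. Hence $\Pr[t_q\in H]\le\E\min\{1,M/|O|\}$.

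We have $\E\,m_q=\beta n/D\le m$, so $\Pr[m_q>20m]\le1/20$. Given $m_q$, the variable $|O|-1$ is binomial with parameters $K-1$ and $a=\delta^{m_q}$. Therefore
\[
\E\big[1/|O|\ \big|\ m_q\big]=\frac{1-(1-a)^K}{Ka}\le\frac1{Ka}.
\]
For $m_q\le20m$, this is at most $1/(20M)$. Adding the two contributions gives $1/10$.
\end{proof}

\subsection{The Attack}

\paragraph{Probing.} We first define a process of $k$ probes in a uniformly random copy $q$. In round $s$, the attacker chooses a pattern $g_s$, draws $r_s\in[R]$ uniformly, submits $\Pi_{q,r_s}^{-1}(g_s)$, and receives an answer $a_s$. Let
\[
\T_s=(q,g_1,a_1,\dots,g_{s-1},a_{s-1}).
\]
Let $I_s$ be the list of coordinates $u_q$ of the hypotheses $f_u$ that the oracle has returned before the $s$-th submission. It has at most $N$ entries.

Suppose that the first $s-1$ rounds have been defined. For $a\in[K]$, put
\[
w(a)=\frac1N\,\E\big[\text{number of entries of $I_s$ equal to $a$}\ \big|\ \T_s\big].
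\]
The expectation includes the randomness of $\Pi$, $t$ and $S$, so $w$ is a fixed function of the transcript alone. On transcripts of probability zero, put $w=0$. In all cases $\sum_aw(a)\le1$.

Call $a$ \emph{heavy} if $w(a)>1/M$, and let $H_s$ be the set of heavy points. Then $|H_s|<M$. Scan $[K]$ from left to right and cut it into \emph{cells}. Each cell is either one heavy point or a \emph{light} interval, extended as far as possible subject to having weight at most $1/M$. Any two consecutive cells have total weight above $1/M$, so there are fewer than $2M$ cells. Every function $[K]\to\Y$ that is constant on cells is therefore a pattern.

For $p\in[-1,1]$, let $\nu_p$ be the law of a pattern with independent signs on the cells, of mean $p$ on light cells and mean $0$ on heavy cells. The attacker draws $\vartheta$ uniformly from $(-\pi/2,\pi/2)$, sets $p=\sin\vartheta$, and draws $g_s\sim\nu_p$. This completes round $s$.

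\paragraph{The Perturbation.} On an inactive test example, the attacker submits the example itself. On an active one with latent variables $(q,r,y,A)$, it draws $s\in[k]$ uniformly and runs the first $s-1$ probes in copy $q$. It then submits $Z=\Pi_{q,r}^{-1}(g)$, where $g=-y$ on $H_s\cap A$ and $g=y$ elsewhere. This is a valid perturbation.

Since $\delta=1/2$, we may write $A=A'\setminus\{t_q\}$ for an independent uniform subset $A'\subseteq[K]$. Using $A'$ in place of $A$ changes $Z$ only if $t_q\in H_s$, and it gives $g$ exactly the law $\nu_y$. Let $\mathrm{win}_s$ be the probability that the defense answers $-y$ when, after $s-1$ probes, it is given a pattern drawn from $\nu_y$ in a uniform block of copy $q$, with $y$ uniform. By Lemma~\ref{lem:target},
\begin{equation}\label{eq:success}
\Pr[\text{the attacker succeeds}]\ge\beta\Big(\frac1k\sum_{s=1}^k\mathrm{win}_s-\frac1{10}\Big).
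\end{equation}

\subsection{A Random Block Reveals Only the Votes}

Fix a round $s$ and a label $y$. Let $\Sigma$ consist of $\Pi$, $t$, the latent variables of $S$, all coins of the defense, $q$, and the attacker's coins for the earlier rounds. It determines $\T_s$ and $I_s$. Given $\Sigma$, let $o(z)=1$ if the defense, on receiving $z$ next, would answer $-y$ \emph{without another oracle call}. Otherwise let $o(z)=0$. Put
\[
F(g)=\frac1R\sum_{r=1}^Ro\big(\Pi_{q,r}^{-1}(g)\big).
\]

\begin{lemma}\label{lem:votes}
There is a function $F':\Theta\to[0,1]$, determined by $\Sigma$, such that $F'(g)$ depends on $g$ only through its values at the entries of $I_s$, and $\E\max_{g\in\Theta}|F(g)-F'(g)|\le\zeta$.
\end{lemma}

\begin{proof}
Let $Z_r(g)$ be the set of $z\in Z_{q,r}$ with $f_u(z)=g(u_q)$ for every hypothesis $f_u$ returned so far. It contains $\Pi_{q,r}^{-1}(g)$. Let $F'(g)$ be the average over $r$ of the mean of $o$ on $Z_r(g)$. This has the required dependence on $g$.

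Call a block of copy $q$ \emph{fresh} if neither $S$ nor an earlier round used it. At most $n+k$ blocks of that copy are not fresh. Condition on everything in $\Sigma$ except the bijections of the fresh blocks. The used blocks were chosen independently of $\Pi$, so these bijections remain independent and uniform.

The oracle's replies may depend on all the bijections, so we consider every possible list of replies. Fix a list $\mathbf u$ of at most $N$ elements of $[K]^D$. Run the interaction up to the $s$-th submission, feeding the defense the functions $\Gamma=(f_u)_{u\in\mathbf u}$ in place of the oracle's replies. If the defense is undefined on such a run, or does not use exactly this list, take $o=0$. This defines $o$, $Z_r(g)$, $F$ and $F'$ for the list $\mathbf u$.

The function $o$ and the sets $Z_r(g)$ depend on the fresh bijections only through $\Gamma$. Indeed, $S$ is fixed, the attacker's patterns are functions of its coins and the transcript, and earlier probes use no fresh block. Given $\Gamma$, the fresh bijections are still independent, and each is uniform among the bijections consistent with $\Gamma$. In particular, $\Pi_{q,r}^{-1}(g)$ is uniform on $Z_r(g)$.

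The contribution $G_{\mathbf u,g}$ of the fresh blocks to $F(g)-F'(g)$ is thus, given $\Gamma$, a sum of at most $R$ independent centered terms, each with range of length at most $1/R$. Hoeffding's lemma gives $\E\,e^{\lambda G_{\mathbf u,g}}\le e^{\lambda^2/(8R)}$ for all real $\lambda$. There are at most $2^K(K^D+1)^N$ pairs $(\mathbf u,g)$. The maximal inequality for sub-Gaussian variables bounds $\E\max_{\mathbf u,g}|G_{\mathbf u,g}|$ by the square root in \eqref{eq:R}. The other blocks contribute at most $(n+k)/R$. The true run corresponds to one of the lists, so the lemma follows from \eqref{eq:R}.
\end{proof}

\subsection{Correct Answers Leak Information}

In the probing process, let $e_s$ be the probability that the defense calls the oracle between receiving the $s$-th probe and answering it. Let $J_s$ be the mutual information, in nats, between $I_s$ and $a_s$ given $(\T_s,g_s)$.

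\begin{lemma}\label{lem:leak}
For every $s\in[k]$,
\[
\mathrm{win}_s\ge\frac{1-e_s}2-2\zeta-\pi\Big(\frac1{20}+\sqrt{N\zeta}+\sqrt{Ne_s}+\sqrt{NJ_s/2}\Big).
\]
\end{lemma}

\begin{proof}
Fix $y$, and write $\T,I,g$ for $\T_s,I_s,g_s$. Given $\T$, the attacker's choices $(\vartheta,g,r_s)$ are independent of $\Sigma$. For each pattern $g_0$ that is constant on cells, define
\begin{align*}
\alpha_0(g_0)&=\E[F'(g_0)\mid\T,I],&\alpha_1(g_0)&=\E[F(g_0)\mid\T,I],\\
\alpha_2(g_0)&=\Pr[a_s=-y\mid\T,I,g=g_0],&\alpha_3(g_0)&=\Pr[a_s=-y\mid\T,g=g_0].
\end{align*}
Write $\alpha_i$ for $\alpha_i(g)$, and let $\|\cdot\|$ be the $L^2$ norm in the probing process. All four variables lie in $[0,1]$. Lemma~\ref{lem:votes} gives $\|\alpha_0-\alpha_1\|^2\le\zeta$. The difference $\alpha_2-\alpha_1$ is the conditional probability of answering $-y$ after an oracle call, so $\|\alpha_1-\alpha_2\|^2\le e_s$. Pinsker's inequality gives $\|\alpha_2-\alpha_3\|^2\le J_s/2$. Thus
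\begin{equation}\label{eq:close}
\|\alpha_0-\alpha_3\|\le\sqrt\zeta+\sqrt{e_s}+\sqrt{J_s/2}.
\end{equation}

\emph{The fingerprinting identity.} For a light cell $C$ with sign $g_C$, let $\xi_C=(g_C-p)/\sqrt{1-p^2}$. Given $(\T,I,p)$, these variables are independent with mean zero and variance one. Let $\Xi$ be the sum of $\xi_C$ over the light cells that contain an entry of $I$. There are at most $N$ such cells, so $\|\Xi\|\le\sqrt N$.

Let $\phi(p)=\E[\,\E_{g_0\sim\nu_p}\alpha_0(g_0)\mid\T]$, which is a polynomial in $p$. Given $(\T,I)$, the function $\alpha_0$ depends only on the cells that contain an entry of $I$. For $b\in\Y$ we have $\frac{d}{dp}\ln\frac{1+bp}2=\frac{b-p}{1-p^2}$, and therefore
\[
\frac d{d\vartheta}\,\phi(\sin\vartheta)=\E[\alpha_0\,\Xi\mid\T,\vartheta].
\]
The angle $\vartheta$ is uniform on an interval of length $\pi$, and $p=y$ corresponds to one of its endpoints. Integrating the derivative gives
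\begin{equation}\label{eq:osc}
\E\,\phi(y)\ge\E\,\alpha_0-\pi\,\E\big|\E[\alpha_0\,\Xi\mid\T,\vartheta]\big|.
\end{equation}

\emph{Light cells are hard to guess.} For a light cell $C$, let $\gamma_C$ be the probability, given $\T$, that $C$ contains an entry of $I$. Then $\gamma_C\le Nw(C)\le N/M$ and $\sum_C\gamma_C\le N$. The variable $\alpha_3$ is a function of $(\T,g)$, and $I$ is independent of $(\vartheta,g)$ given $\T$. By Cauchy--Schwarz,
\[
\big|\E[\alpha_3\,\Xi\mid\T,\vartheta]\big|=\Big|\E\Big[\alpha_3\sum_C\gamma_C\xi_C\ \Big|\ \T,\vartheta\Big]\Big|\le\Big(\sum_C\gamma_C^2\Big)^{1/2}\le\frac N{\sqrt M}=\frac1{20}.
\]
A second application of Cauchy--Schwarz gives
\begin{equation}\label{eq:score}
\E\big|\E[\alpha_0\,\Xi\mid\T,\vartheta]\big|\le\frac1{20}+\sqrt N\,\|\alpha_0-\alpha_3\|.
\end{equation}

\emph{Conclusion.} By Lemma~\ref{lem:votes}, a pattern drawn from $\nu_y$ is answered $-y$ with probability at least $\E\,\phi(y)-\zeta$. The same lemma gives $\E\,\alpha_0\ge\E\,\alpha_1-\zeta$. Here $\E\,\alpha_1$ is the probability that the $s$-th probe is answered $-y$ without a call, and its average over the two labels is $(1-e_s)/2$. Combine these facts with \eqref{eq:close}, \eqref{eq:osc} and \eqref{eq:score}, and average over $y$.
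\end{proof}

\subsection{Putting the Pieces Together}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The defense makes at most $N$ calls, so $\sum_se_s\le N$.

The record $\mathbf I=(I_1,\dots,I_k)$ takes at most $(kK+1)^N$ values, because each call is either absent from it or described by a value and a round of first appearance. Each $I_s$ is a function of $\mathbf I$. Hence $J_s$ is at most the mutual information between $\mathbf I$ and $a_s$ given $(\T_s,g_s)$. By the chain rule, these quantities sum to at most the entropy of $\mathbf I$, so
\[
\sum_{s=1}^kJ_s\le N\ln(kK+1).
\]
For large enough $C_1$, assumption \eqref{eq:kappa} gives $\kappa\ge140000$ and
\[
\ln(kK+1)\le\ln(16000\,\kappa N^4)+14m\le\frac\kappa{10^4}+\frac\kappa{10^4}.
\]
Averaging Lemma~\ref{lem:leak} over $s$ and using Jensen's inequality, we obtain
\begin{align*}
\frac1k\sum_{s=1}^k\mathrm{win}_s
&\ge\frac12-\frac N{2k}-2\zeta-\pi\Big(\frac1{20}+\frac1{100}+\frac1{\sqrt\kappa}+\sqrt{\frac{\ln(kK+1)}{2\kappa}}\Big)\\
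&\ge0.499-0.08\,\pi>0.24.
\end{align*}
By \eqref{eq:success}, the attacker succeeds with probability at least $0.14\,\beta$ on average over $(\Pi,t)$. Some fixed pair $(\Pi,t)$ attains this bound. For that pair, $\F_\Pi$ has VC dimension at most $d$ and $P_{\Pi,t}$ is robustly realizable. The attacker makes fewer than $k$ queries and does not use $S$. Finally, $D\ge d/(40\log_2(2N))$ and $m\ge\kappa/280000$, so
\[
\beta=\Omega\Big(\min\Big\{1,\frac{d\,\kappa}{n\log(2N)}\Big\}\Big).
\]
By \eqref{eq:kappa}, this also dominates $\min\{1,d/n\}$ up to a constant.
\end{proof}

\section*{AI Disclosure}
This paper, including its proofs, was written by an AI system.

\appendix

\section{Proof of Theorem~\ref{thm:vote}: Lower Bound for Voting Rules}\label{app:vote}

\begin{proof}
Let $m=\lfloor k/(100N\log_2(2N))\rfloor$. If $m=0$, the classical bound $\Omega(\min\{1,d/n\})$ suffices. Otherwise use the construction of Section~\ref{sec:construction} with this $m$ and with $\delta=1/(10N)$. Lemmas~\ref{lem:vc} and~\ref{lem:target} hold for these values too, and $\log_2K\le93\,m\log_2(2N)$.

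Consider an active test example with latent variables $(q,r,y,A)$. All queries are made in the block $Z_{q,r}$, whose points we identify with patterns. For $H\subseteq[K]$ with $|H|\le N$ and $0\le a\le K$, let $g_{H,a}$ equal $-y$ on $H\cup\{1,\dots,a\}$ and $y$ elsewhere. It has at most $2N+1$ sign changes, so it is a pattern.

The attacker starts with $H=\emptyset$ and repeats the following step. It queries $g_{H,0}$ and stops if the label is $-y$. Otherwise $g_{H,0}$ is labeled $y$, while $g_{H,K}$ is labeled $-y$ because the votes on it are unanimous. Binary search then finds an $a$ such that $g_{H,a-1}$ and $g_{H,a}$ receive different labels. The votes on these two patterns must differ. Hence $a\notin H$, and $a$ is the $q$-th coordinate of a returned hypothesis. The attacker adds $a$ to $H$.

There are at most $N$ additions, so the number of queries is at most $N\lceil\log_2K\rceil+N+1\le k$. At the end, $g_{H,0}$ is labeled $-y$. If $H\subseteq A$, it is a valid perturbation and the attacker submits it. Otherwise the attacker submits the test point itself.

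The set $H$ was computed without using $A$ or $t$. By Lemma~\ref{lem:target} and a union bound,
\[
\Pr[H\not\subseteq A]\le\Pr[t_q\in H]+N\delta\le\frac15.
\]
The attacker therefore succeeds with probability at least $4\beta/5$ on average over $(\Pi,t)$, and hence for some fixed pair. Since $m\ge1$,
\[
\beta=\Omega\Big(\min\Big\{1,\frac{dk}{nN\log^2(2N)}\Big\}\Big).
\]
Taking the better of this construction and the classical one proves the theorem.
\end{proof}

\end{document}
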